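# Counting Negative Weights in Polynomial and Local Linear Regression Estimation under Two-Stage Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the negative cluster weights of two regression estimators of a finite population total that use the same degrees of freedom. The auxiliary variable is uniformly distributed. The first-stage design does not depend on it, meets standard conditions on inclusion probabilities, and selects $m$ clusters with a limiting sampling fraction in $(0,1)$. For regression on a polynomial of degree $q$, with $q^2\sim c\,m\log m$, the number of negative weights is $m^{2c/3+o_p(1)}$ if $0<c\le 3/2$. If $c>3/2$, asymptotically half of the weights are negative. With probability tending to one, the local linear estimator has none. The second-stage variance has a different threshold. When the within-cluster variances are bounded above and below, polynomial calibration leaves it asymptotically unchanged for $c<1$ and multiplies it by $m^{c-1+o_p(1)}$ for $c>1$. In the latter case, no weights with the same control totals achieve a smaller exponent.

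**Keywords:** Calibration, cluster sampling, degrees of freedom, least squares quadrature, negative weights.

## 1 Introduction

Regression estimation adjusts the design weights of a survey so that they reproduce known totals. The adjustment can push some weights below zero, which is awkward when one set of weights must serve every study variable. Methods for preventing this are well established (e.g., Deville and Särndal, 1992). We ask how many negative weights there are to begin with.

The question is prompted by Kim, Breidt and Opsomer (2009), hereafter KBO, who extend the local polynomial estimator of Breidt and Opsomer (2000) to two-stage sampling. In a simulation, they give a global polynomial estimator (REG) and a local linear estimator (LLR) equal degrees of freedom, and record 1472 negative weights for REG against 859 for LLR. They connect the difference with model misspecification. The weights do not involve the study variable, however, so the counts should be explicable from the design and the auxiliary variable alone. We find their orders of magnitude for a uniform auxiliary variable, a design that does not depend on it, and degrees of freedom of order $(m\log m)^{1/2}$, where $m$ is the number of sampled clusters.

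The closest earlier results are in numerical integration, where REG corresponds to least squares quadrature of degree $q$. Huybrechs (2009) studies positivity of the weights for equally spaced nodes. Migliorati and Nobile (2020), Bělík, Narayan and Turnage (2026), and Neumayer, Schäfer and Ullrich (2026) give sufficient conditions for positive rules on random nodes. Glaubitz (2020) examines the proportion of weights with the wrong sign numerically. We know of no theorem that counts the negative weights once positivity has failed.

On efficiency, Portier and Segers (2019) prove a central limit theorem, on the scale of the residuals, under a leverage condition that here means $q=o(m^{1/3})$. Cohen, Davenport and Leviatan (2013) show that the fit is well conditioned when $q^2$ is a small multiple of $m/\log m$. Xu and Zhang (2024) show that it is exponentially ill conditioned when $q\asymp m^{\tau}$ with $\tau>1/2$. Our results lie between these two ranges and locate the transitions with exact constants.

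Sections 1.1 and 1.2 set out the design and the estimators. Section 2.1 counts the negative weights, and Section 2.2 treats the second-stage variance. Section 3 returns to the KBO simulation. Assumptions are collected in Appendix A and proofs in Appendix B.

### 1.1 Two-stage design

The population consists of clusters $C=\{1,\dots,M\}$ with totals $t_i$ and known auxiliary values $x_i\in[0,1]$. A sample $s$ of $m$ clusters is drawn with inclusion probabilities $\pi_i$. Subsampling of cluster $i$ yields an unbiased estimator $\hat t_i$ of $t_i$, with variance $V_i$. We estimate $\sum_C t_i$ by $\sum_s\omega_i\hat t_i$, with weights that depend only on $s$ and the $x_i$. With independent subsampling, the second-stage variance given $s$ is $\sum_s\omega_i^2V_i$.

Let $F$ be Lebesgue measure on $[0,1]$, let $\delta_x$ be a unit mass at $x$, and put
$$F_C=\frac1M\sum_{i\in C}\delta_{x_i},\qquad F_s=\frac1M\sum_{i\in s}\frac{\delta_{x_i}}{\pi_i},\qquad D=F_C-F_s .$$

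### 1.2 Regression estimators

Let $\mathcal P$ denote the polynomials of degree at most $q$. The REG weights are $\omega_i^{\rm REG}=\{1+r(x_i)\}/\pi_i$, where $r\in\mathcal P$ is determined by
$$\int rp\,dF_s=\int p\,dD\qquad\text{for all }p\in\mathcal P. \tag{1}$$
They minimize $\sum_s\pi_i(\omega_i-\pi_i^{-1})^2$ subject to the calibration constraints
$$\sum_{i\in s}\omega_ix_i^j=\sum_{i\in C}x_i^j,\qquad j=0,\dots,q, \tag{2}$$
and use $q+1$ degrees of freedom.

For LLR, let $K_h(v)=h^{-1}K(v/h)$, $\mathbf u(v)=(1,v/h)'$, $\mathbf e_1=(1,0)'$ and
$$\mathbf G_s(x)=\int K_h(y-x)\,\mathbf u(y-x)\mathbf u(y-x)'\,dF_s(y).$$
Define $\mathbf G_C$ and $\mathbf G$ in the same way from $F_C$ and $F$. The weights in equation (14) of KBO, without the ridge adjustment, satisfy
$$\pi_i\omega_i^{\rm LLR}=1+\int\mathbf e_1'\mathbf G_s(x)^{-1}\mathbf u(x_i-x)K_h(x_i-x)\,dD(x). \tag{3}$$
Their degrees of freedom are the trace of the population smoothing matrix,
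$$\mathrm{df}_h=h^{-1}K(0)\int\mathbf e_1'\mathbf G_C(x)^{-1}\mathbf e_1\,dF_C(x).$$

## 2 Properties

Probabilities refer to the joint distribution of the population and the sample. We write w.h.p. for "with probability tending to one as $M\to\infty$".

### 2.1 Negative weights

Local linear weights stay close to the design weights over a wide range of bandwidths.

**Theorem 1** *Under A1–A3 in Appendix A, there are constants $A,A'$ such that w.h.p., for all $h\in[Am^{-1}\log m,\,1/2]$, the LLR weights exist and*
$$\max_{i\in s}|\pi_i\omega_i^{\rm LLR}-1|\le A'\epsilon_h,\qquad |h\,\mathrm{df}_h-K(0)|\le A'(h+\epsilon_h),$$
*where $\epsilon_h=\{\log m/(mh)\}^{1/2}$.*

If $q\to\infty$ and $q=o(m/\log m)$, it follows by continuity that w.h.p. some $h\sim K(0)/q$ gives $\mathrm{df}_h=q+1$, and that every LLR weight is then positive. Our main result shows how differently REG behaves with the same degrees of freedom.

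**Theorem 2** *Assume A1, A2 and A4, so that $q^2/(m\log m)\to c\in(0,\infty)$. Let $N^-$ be the number of negative REG weights.*

*(a) If $c\le3/2$, then*
$$N^-=\exp\left[\left\{\frac23+o_p(1)\right\}\frac{q^2}{m}\right]=m^{2c/3+o_p(1)}.$$
*For each $\varepsilon>0$, w.h.p. every cluster with a negative weight has $\min(x_i,1-x_i)\le m^{2c/3-1+\varepsilon}$.*

*(b) If $c>3/2$, then $N^-/m\to1/2$ in probability.*

The mechanism is as follows. A polynomial bounded by one on the sample can reach about $e^{q^2/(2m)}$ at unsampled clusters near an end of the range. Calibration therefore forces adjustments of that size on nearby weights. Least squares spreads them inward as an oscillation whose amplitude at the $z$th sampled cluster from the end is about $e^{q^2/(2m)}z^{-3/4}$. Negative weights persist until this amplitude falls below one.

### 2.2 Second-stage variance

In the asymptotic variance found by KBO, regression at the cluster level does not change the second-stage component. For REG, this property has a sharp limit. Let
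$$\mathcal R(\omega)=\sum_{i\in s}\omega_i^2V_i\Big/\sum_{i\in s}\pi_i^{-2}V_i$$
be the second-stage variance relative to that of the Horvitz-Thompson estimator.

**Theorem 3** *Assume A1, A2, A4 and A5.*

*(a) If $c<1$, then $\mathcal R(\omega^{\rm REG})\to1$ in probability. If the working model A6 with Lipschitz mean function $\mu$ also holds, then*
$$\sum_{i\in s}\omega_i^{\rm REG}\hat t_i=\sum_{i\in s}\frac{\hat t_i-\mu(x_i)}{\pi_i}+\sum_{i\in C}\mu(x_i)+o_p(m^{1/2}).$$

*(b) If $c>1$, then $\mathcal R(\omega^{\rm REG})=m^{c-1+o_p(1)}$, and $\mathcal R(\omega)\ge m^{c-1-o_p(1)}$ for all weights satisfying (2).*

The count of negative weights is thus a poor guide to efficiency. For $c<1$ it grows as a power of $m$, yet REG is as efficient, to first order, as the difference estimator based on the true mean function. For $1<c<3/2$ the variance ratio diverges while the proportion of negative weights still tends to zero.

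## 3 Example: the KBO simulation

The KBO experiment has uniform $x_i$ and the Epanechnikov kernel, and one of its two designs uses simple random sampling of clusters. That design meets A1 and A2, while their with-replacement design is not covered. Theorems 1 and 2 show that an excess of negative REG weights arises in such a setting whether or not the polynomial model is correct.

The results are asymptotic and do not predict the particular counts 1472 and 859. In the experiment $m=50$ and $q^2/m\le0.72$, so the error terms in the exponents cannot be ignored. We also do not treat non-uniform $x_i$, designs that depend on the $x_i$, the limit of $\mathcal R$ at $c=1$, or the limit of $N^-/m$ at $c=3/2$.

## A Appendix: Assumptions

- **A1** *The $x_i$ are independent and uniform on $[0,1]$, and independent of $s$. The $\pi_i$ are nonrandom.*
- **A2** *The first-stage design has fixed size $m$, and $m/M$ has a limit in $(0,1)$. Further, $\min_i\pi_i\ge\lambda>0$, and the joint inclusion probabilities satisfy $\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(m^{-1})$.*
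- **A3** *$K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, with $K(0)>0$.*
- **A4** *$q^2/(m\log m)\to c\in(0,\infty)$.*
- **A5** *Subsampling is invariant and independent, and the $V_i$ are uniformly bounded away from zero and infinity.*
- **A6** *For a fixed Lipschitz function $\mu$, and given $s$ and all $x_j$, the variables $\hat t_i-\mu(x_i)$, $i\in s$, are uncorrelated with mean zero and uniformly bounded variance.*

## B Appendix: Proofs

### B.1 Preliminaries

Put $\ell=\log m$ and $L=q^2/m\sim c\ell$. The letter $A$ denotes a constant that may change between occurrences. We write $a\lesssim b$ for $a\le Ab$ and $a\preceq b$ for $a\le\ell^Ab$. All $o(L)$ terms are nonrandom, and $\ell^A=e^{o(L)}$.

For $x\in[0,1]$, let $x_*=\min(x,1-x)$ and $z=z(x)=mx_*$. Write $x=\sin^2(\theta_x/2)$ with $\theta_x\in[0,\pi]$. For a polynomial $p$, let
$$\|p\|_s=\max_{i\in s}|p(x_i)|,\qquad |p|_2^2=\sum_{i\in s}p(x_i)^2,\qquad R_p(u)=\max_{z(x)\ge u}|p(x)|.$$

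By A2 and Chebyshev's inequality, w.h.p. $|F_s[0,1]-1|\le(\ell/m)^{1/2}$. We condition on such an $s$. Let $S(I)$ be the number of sampled $x_i$ in an interval $I$. Apply Bernstein's exponential inequality and a union bound over intervals with endpoints in $m^{-1}\mathbb Z$. W.h.p., for $F_\bullet\in\{F_s,F_C,S/m\}$,
$$|F_\bullet(I)-|I||\lesssim(|I|\ell/m)^{1/2}+\ell/m\qquad\text{for all }I\subset[0,1], \tag{4}$$
$$|S(I)-m|I||\lesssim(m|I|\log\ell)^{1/2}+\log\ell\qquad\text{for all }I\subset[0,\ell^{13}/m]. \tag{5}$$
If $|I|\le w$ and $w\ge\ell/m$, integration by parts and (4) give
$$\Big|\int_I\varphi\,d(F_\bullet-F)\Big|\lesssim(w\ell/m)^{1/2}\sup_I\,(|\varphi|+w|\varphi'|). \tag{6}$$

We use two classical facts about $p\in\mathcal P$ on an interval $[a,b]$. The first is Bernstein's inequality,
$$|p'(x)|\le q\{(x-a)(b-x)\}^{-1/2}\max_{[a,b]}|p|.$$
For the second, let $x(\theta)=a+(b-a)\sin^2(\theta/2)$. The function $e^{iq\theta}p(x(\theta))$ is bounded and analytic in the upper half-plane, so for $\tau>0$
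$$\log|p(x(\theta_0+i\tau))|\le q\tau+\frac1\pi\int_{\mathbb R}\frac{\tau\log|p(x(\theta))|}{\tau^2+(\theta-\theta_0)^2}\,d\theta. \tag{7}$$
In particular $|p|\le e^{q\gamma_{a,b}}\max_{[a,b]}|p|$ on $\mathbb C$, where $\gamma_{a,b}(x(\theta))=|\operatorname{Im}\theta|$ is the Green function of $[a,b]$.

**Proof of Theorem 1.** For $h\le1/2$, the matrix $\mathbf G(x)$ is uniformly positive definite and has Lipschitz constant $O(1/h)$. By (6) with $w=2h$, both $\mathbf G_s$ and $\mathbf G_C$ equal $\mathbf G+O(\epsilon_h)$, so they are invertible if $A$ is large. Replacing $\mathbf G_s$ by $\mathbf G$ in (3) costs $O(\epsilon_h)$, and the remaining integral is $O(\epsilon_h)$ by (6). The bound for $\mathrm{df}_h$ follows because $\mathbf e_1'\mathbf G^{-1}\mathbf e_1=1$ on $[h,1-h]$. ∎

### B.2 Polynomials bounded on the sample

**Lemma 1** *W.h.p., $R_p(\ell^{10})\le4\|p\|_s$ for all $p\in\mathcal P$.*

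**Proof.** By (4), every point is within $A\ell/m$ of a sample point. For $\ell^4\le u\le\ell^{10}$, Bernstein's inequality on $\{z\ge u-\ell^4\}$ therefore gives
$$R_p(u)\le\|p\|_s+AL^{1/2}\ell^{-1}R_p(u-\ell^4)\le\|p\|_s+\tfrac12R_p(u-\ell^4).$$
Iterating, $R_p(\ell^{10})\le2\|p\|_s+2^{1-\ell^6}R_p(0)$. By (7), $R_p(0)\le\exp(A\ell^{11/2})R_p(\ell^{10})$, and the claim follows. ∎

For equally spaced points, growth exponential in $q^2/m$ is due to Coppersmith and Rivlin (1992); see also Rakhmanov (2007). We need the exact rate for random points. The measure $\sigma$ below is an endpoint version of the constrained equilibrium measure of Rakhmanov (1996), written as a mixture of arcsine laws as in Kuijlaars and Van Assche (1999).

**Lemma 2** *W.h.p., (a) $\max_{[0,1]}|p|\le e^{L/2+o(L)}\|p\|_s$ for all $p\in\mathcal P$, and (b) some nonzero $p\in\mathcal P$ has $|p(0)|\ge e^{L/2-o(L)}|p|_2$.*

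**Proof.** *A target distribution of nodes.* Let $n=q+1$, and let $b$ be $1$ or $1-\ell^{10}/m$. Let $\sigma_a$ be $n$ times the arcsine law on $[a,b]$, and put $\sigma=\int_0^1\sigma_{a(v)}\,dv$ with $a(v)=v^2L/(4m)$. Since $\int\log|x-y|\,d\sigma_a(y)=n\log\{(b-a)/4\}+n\gamma_{a,b}(x)$, we have on $[0,b]$
$$\int\log|x-y|\,d(\sigma-\sigma_0)(y)=U(x)+o(1),\qquad U(x)=n\int_0^1\gamma_{a(v),b}(x)\,dv. \tag{8}$$
Here $0\le U\le U(0)=L/2+o(1)$, and $U=0$ on $[L/(4m),b]$. The density of $\sigma$ is
$$\frac{nm}{q(b-y)^{1/2}}\cdot\frac2\pi\arcsin\min\left\{1,\Big(\frac L{4my}\Big)^{1/2}\right\}.$$
Thus $\sigma[0,y]=my+O(1)$ for $y\le L/(4m)$, and $\sigma(I)\le m|I|+1$ for $I\subset[0,\ell^{13}/m]$. The arcsine distribution function also gives $\sigma(I)\lesssim(Lm|I|)^{1/2}$, and $|(\sigma-\sigma_0)[0,y]|\lesssim L^{3/2}(my)^{-1/2}$ for $y\ge L/m$. Using (5) separately for $m|I|\le AL$ and $m|I|>AL$, we get
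$$S(I)\ge\sigma(I)-L^{2/3}\qquad\text{for }I\subset[0,\ell^{13}/m]. \tag{9}$$

*Matching it with sample points.* Let $J=\lceil\ell^6\rceil$, and define $y_j$ by $\sigma[0,y_j]=j$. Select sample points $\xi_1<\dots<\xi_J$ as follows. First take all those in $[0,L/(4m)]$. After that, let $\xi_j$ be the least sample point exceeding $\max(\xi_{j-1},y_j)$. Their counting function $\Xi(y)=\#\{j:\xi_j\le y\}$ satisfies
$$\Xi(y)=\min(J,\sigma[0,y])+O(L^{2/3}). \tag{10}$$
The upper bound follows from (5) and the construction. For the lower bound, suppose that $y\le\ell^{13}/m$ and $\Xi(y)<J$. Let $y'$ be the last unselected sample point in $[0,y]$, or $0$ if there is none. Then $\sigma[0,y']\le\Xi(y')+1$ and $\Xi(y)=\Xi(y')+S(y',y]$, so (9) gives $\Xi(y)\ge\sigma[0,y]-1-L^{2/3}$. This also shows that $\xi_J\lesssim\ell^{11}/m$.

Let $T$ be the Chebyshev polynomial of degree $n$ for $[0,b]$, with maximum modulus one there and zeros $\eta_1<\dots<\eta_n$. Note that $\eta_k\asymp k^2/n^2$, so $\eta_J\asymp\ell^{11}/m$. Define
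$$\Omega(x)=T(x)\prod_{j\le J}\frac{x-\xi_j}{x-\eta_j}.$$
Put $\kappa=\ell^{-30}/m$. By a union bound, w.h.p. the sample points in $[0,\ell^{13}/m]$ are more than $2\kappa$ from one another, from $0$, and from every $\eta_k$.

The measure $\sum_{j\le J}(\delta_{\xi_j}-\delta_{\eta_j})-(\sigma-\sigma_0)$ has total mass zero. By (10), its distribution function is $O(L^{2/3})$ on $[0,\ell^{12}/m]$ and $O(\ell^{-4})$ beyond. Integrating by parts, its integral against $\log\max(|x-\cdot|,\kappa)$ is $O(L^{2/3}\log\ell)$. The truncation at $\kappa$ changes (8) by only $O(n\kappa^{1/2})=o(1)$. Hence, uniformly on $[0,b]$,
$$\prod_{j\le J}\frac{\max(|x-\xi_j|,\kappa)}{\max(|x-\eta_j|,\kappa)}=e^{U(x)+o(L)}. \tag{11}$$

We have $\kappa\max_{[0,b]}|T'|\lesssim\kappa n^2=o(1)$, and the separation gives $|T(\xi_k)|\ge\ell^{-A}$. So (11) yields
$$|\Omega(x)|\le e^{U(x)+o(L)},\qquad \left|\frac{\Omega(x)}{x-\xi_k}\right|\le\frac{e^{U(x)+o(L)}}{\max(|x-\xi_k|,\kappa)}, \tag{12}$$
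$$|\Omega'(\xi_k)|\ge\kappa^{-1}e^{-o(L)}\quad(k\le J),\qquad |\Omega'(\eta_k)|\ge n\eta_k^{-1/2}e^{-o(L)}\quad(k>J).$$

*Part (a).* Take $b=1-\ell^{10}/m$. By Lemma 1, $|p|\le4\|p\|_s$ at all $n$ zeros of $\Omega$. For $x\le\ell^{10}/m$, Lagrange interpolation at these zeros gives
$$|p(x)|\le e^{L/2+o(L)}\|p\|_s\Big(J+\sum_{k>J}n^{-1}\eta_k^{-1/2}\Big),$$
and the last sum is $O(\ell)$. The right end is symmetric, and Lemma 1 covers the rest.

*Part (b).* Take $b=1$ and $p(x)=\Omega(x)/\{m(x-\xi_J)\}$. By (11), $|p(0)|=e^{L/2+o(L)}$. The polynomial vanishes at every sample point where $U>0$, so (12) and (4) give $|p|_2\le e^{o(L)}$. ∎

### B.3 The shape of a weight adjustment

Let $H$ and $H_s$ be the reproducing kernels of $\mathcal P$ in $L^2(F)$ and $L^2(F_s)$. For a signed measure $\rho$, put $f_\rho=\int H_s(\cdot,y)\,d\rho(y)$. Then $\int f_\rho p\,dF_s=\int p\,d\rho$ for all $p\in\mathcal P$, and (1) says that $r=f_D$. With $\nu=\rho+f_\rho\cdot(F-F_s)$, we have
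$$f_\rho(x)=\int H(x,y)\,d\nu(y). \tag{13}$$

Let $P(x)=P_q(1-2x)$, where $P_q$ is the Legendre polynomial. Put $\Psi_j=H(\cdot,j)/m$ for $j=0,1$, and
$$\alpha_0=m\int_{[0,1/2]}P\,d\nu,\qquad\alpha_1=(-1)^qm\int_{(1/2,1]}P\,d\nu,\qquad|\alpha|=\max(|\alpha_0|,|\alpha_1|).$$
Both $\alpha_j$ are linear in $\rho$.

**Lemma 3** *Fix $\beta\ge22$, and let $Z=\ell^\beta$ and $E=\{x:z(x)\le Z\}$. W.h.p. the following hold for $f=f_\rho$ and all $x$ with $z\ge Z/2$.*

*(a) For every $\rho$ supported in $E$, with $B=\|f\|_s+m|\rho|(E)$,*
$$|f(x)|\preceq Bz^{-3/4},\qquad|\alpha|\preceq B,\qquad|(f-\alpha_0\Psi_0-\alpha_1\Psi_1)(x)|\preceq|\alpha|z^{-1}+Bz^{-5/4}.$$

*(b) If $\rho$ is the restriction of $D$ to $[0,1]\setminus E$ and $B=\|f\|_s$, then $|f(x)|\preceq Bz^{-3/4}+z^{-1/4}$.*

**Proof.** *Kernel bounds.* Let $\Delta(x)=P(x)-P_{q+1}(1-2x)=2xP_q^{(1,0)}(1-2x)$. The Christoffel-Darboux formula is
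$$H(x,y)=\sum_{n\le q}(2n+1)P_n(1-2x)P_n(1-2y)=\frac{(q+1)\{\Delta(x)P(y)-P(x)\Delta(y)\}}{2(x-y)}.$$
For $y\le1/2$ define
$$\tilde H(x,y)=H(x,y)-H(x,0)P(y)=\frac{(q+1)\{\Delta(x)P(y)y/x-P(x)\Delta(y)\}}{2(x-y)}, \tag{14}$$
and for $y>1/2$ let $\tilde H(x,y)=\tilde H(1-x,1-y)$. Then
$$(f-\alpha_0\Psi_0-\alpha_1\Psi_1)(x)=\int\tilde H(x,y)\,d\nu(y). \tag{15}$$

The standard bounds for Jacobi polynomials (Szegő, 1975, Theorem 7.32.2) give
$$|P_n(1-2y)|\lesssim(n+1)^{-1/2}y_*^{-1/4},\qquad|\Delta(y)|\lesssim q^{-1/2}y_*^{-1/4}y^{1/2}.$$
Derivatives of Jacobi polynomials are multiples of Jacobi polynomials, so the same theorem bounds the derivatives, for $n\le q$ and $y_*\ge q^{-2}$, with an extra factor $qy_*^{-1/2}$. It follows that $|\Psi_j|\preceq z^{-3/4}$ and
$$|H(x,y)|\lesssim\frac{(x_*y_*)^{-1/4}}{q^{-1}+|\theta_x-\theta_y|},\qquad|\tilde H(x,y)|\lesssim x_*^{-5/4}y_*^{1/4}\quad\text{if }y_*\le x_*/2. \tag{16}$$
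For the first bound, use the sum when $|\theta_x-\theta_y|\le1/q$. Otherwise assume by symmetry that $\theta_x+\theta_y\le\pi$, and use the quotient with $|x-y|\gtrsim|\theta_x-\theta_y|(x^{1/2}+y^{1/2})$. The same calculations show that, for $y_*\ge q^{-2}$, differentiation in $y$ multiplies the bounds (16) by at most $Aqy_*^{-1/2}$.

Until the last step, let $z\ge2Z$.

*Contributions from outside $E$.* Cut each half of $[0,1]\setminus E$ into $O(\ell)$ shells $\{u<z(y)\le2u\}$, with $u=Z,2Z,4Z,\dots$. Cut each shell into cells of length $w=(u/m)^{1/2}/q$, the last possibly shorter. On a shell, Bernstein's inequality gives $|f|+w|f'|\lesssim R_f(u/2)$, and the factor in (6) satisfies
$$(w\ell/m)^{1/2}\lesssim\ell u^{-1/4}w. \tag{17}$$
Define
$$\Phi(v)=\min(v^{3/4},v^{1/4}),\qquad\tilde\Phi(v)=\min(v^{5/4},v^{3/4}).$$
Multiplying the bound for $H$ by $w$ and summing over the cells of a shell gives $O(\ell\,\Phi(u/z))$. The factor $\ell$ is needed only when $u\asymp z$. For $\tilde H$ the sum is $O(\ell\,\tilde\Phi(u/z))$: use (16) if $u\le z/4$, and otherwise bound $H(x,y)$ and the subtracted term separately.

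By (6), the part of $f\cdot(F-F_s)$ on a shell therefore contributes at most
$$A\ell^2u^{-1/4}R_f(u/2)\Phi(u/z)\quad\text{and}\quad A\ell^2u^{-1/4}R_f(u/2)\tilde\Phi(u/z) \tag{18}$$
to (13) and (15) respectively. Similarly, it contributes at most $A\ell u^{1/2}R_f(u/2)$ to $\alpha_j$. In case (b), the measure $\rho$ contributes at most $A\ell^2\sum_uu^{-1/4}\Phi(u/z)\preceq z^{-1/4}$ to (13).

*Contributions from $E$.* We claim that $E$ contributes $\preceq B$ to $\alpha_j$ and $\preceq Bz^{-5/4}$ to (15), and hence $\preceq Bz^{-3/4}$ to (13). For $\rho$ and $f\cdot F_s$, this follows from (16) and $|P|\le1$, since their total variation on $E$ is $\preceq B/m$. For $f\cdot F$ we need cancellation, because $f$ can be far larger than $B$ between sample points. It suffices to treat the left end.

Let $Q_n(w)=\int_0^1P_n(1-2y)(w-y)^{-1}dy$, where $w$ is now complex. Write $w=\sin^2(\theta/2)$ and $\zeta=e^{i\theta}$ with $|\zeta|<1$. Euler's integral for the Legendre function of the second kind is
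$$Q_n(w)=-2\zeta^{n+1}\int_0^1v^n\{(1-v)(1-v\zeta^2)\}^{-1/2}\,dv.$$
On the circle $|w|=Z/m$ we have $|1-\zeta|\asymp|1-\zeta^2|\asymp(Z/m)^{1/2}$. Also $|1-v\zeta^2|\ge|1-\zeta^2|/2$ and $|1-v\zeta|\le|1-\zeta|+1-v$. Therefore
$$|Q_q|\lesssim|\zeta|^q,\qquad|Q_q-Q_{q+1}|\preceq m^{-1/2}|\zeta|^q.$$

With $a=\ell^{10}/m$, Lemma 1 and (7) give $|f|\le4Be^{q\gamma_{a,1-a}}$. Now $\gamma_{a,1-a}(w)=\gamma_{0,1}\{(w-a)/(1-2a)\}$ and $|\nabla\gamma_{0,1}(w)|=|w(1-w)|^{-1/2}$. On the circle, then,
$$q|\gamma_{a,1-a}-\gamma_{0,1}|\lesssim L^{1/2}\ell^{10}Z^{-1/2}\lesssim1,$$
and so $|f||\zeta|^q\lesssim B$.

For $\varphi$ analytic on the closed disc, Cauchy's formula and Fubini's theorem give $\int_0^{Z/m}fP\varphi\,dy=(2\pi i)^{-1}\oint fQ_q\varphi\,dw$. The same holds with $\Delta$ and $Q_q-Q_{q+1}$. Thus
$$\Big|\int_0^{Z/m}fP\varphi\,dy\Big|\preceq\frac Bm\max|\varphi|,\qquad\Big|\int_0^{Z/m}f\Delta\varphi\,dy\Big|\preceq\frac B{m^{3/2}}\max|\varphi|.$$
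Take $\varphi(y)=1$ for $\alpha_0$, and $\varphi(y)=y/(x-y)$ and $1/(x-y)$ for the two terms of (14). This proves the claim.

*Combining the bounds.* Let $W(z)=Bz^{-3/4}$ in case (a) and $W(z)=Bz^{-3/4}+z^{-1/4}$ in case (b). We may assume $W>0$. Put $\Lambda=\sup_{Z/2\le u\le m/2}R_f(u)/W(u)$, which is finite.

Since $\Phi(v)\le v^e$ for $1/4\le e\le3/4$, we have $W(u/2)\Phi(u/z)\lesssim W(z)$. The first terms in (18) therefore sum to at most $A\ell^2Z^{-1/4}\Lambda W(z)\le\Lambda W(z)/2$. For $Z/2\le z\le2Z$, Lemma 1 gives $|f|\preceq W$ directly. As $W$ is decreasing, we obtain $\Lambda\le\ell^A+\Lambda/2$. This proves (b) and the first bound in (a). Summing the contributions to $\alpha_j$ now gives $|\alpha|\preceq B$.

Finally, $\tilde\Phi(v)\le v^e$ for $3/4\le e\le5/4$. The same argument, applied to (15), gives
$$R_f(u)\preceq|\alpha|u^{-3/4}+Bu^{-5/4}\qquad(u\ge Z/2). \tag{19}$$
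Insert (19) in the second term of (18), using $e=1$ for the part involving $\alpha$ and $e=5/4$ for the other. This proves the last bound in (a) for $z\ge2Z$. For smaller $z$ it follows from Lemma 1. ∎

### B.4 The size of the adjustment

From now on $Z=\ell^{22}$. Write $r=r_e+r_b$, where $r_e$ and $r_b$ correspond to the restrictions of $D$ to $E$ and to its complement. Let $k_y=H_s(\cdot,y)/m$, which is $f_\rho$ for $\rho=\delta_y/m$.

**Lemma 4** *W.h.p., $\|r_b\|_s\preceq1$, $|r_b(x)|\preceq z^{-1/4}$ for $z\ge Z$, and $|r_b|_2^2\preceq m^{1/2}$.*

**Proof.** By Lemma 3(b), there is a constant $\beta'\ge22$ such that $|r_b|\le\|r_b\|_s/2+1$ wherever $z\ge\ell^{\beta'}$. Let $x_i$ be a sample point with $z(x_i)\le\ell^{\beta'}$. The numbers $H_s(x_i,x_j)/\{M(\pi_i\pi_j)^{1/2}\}$ are entries of an orthogonal projection matrix, so $\|k_{x_i}\|_s\lesssim1$. Lemma 3(a) with $\beta'$, together with Lemma 1, gives $R_{k_{x_i}}(u)\preceq u^{-3/4}$ for $u\ge\ell^{10}$. By (6) and (17),
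$$|r_b(x_i)|=m\Big|\int_{[0,1]\setminus E}k_{x_i}\,dD\Big|\lesssim\sum_u\ell u^{3/4}R_{k_{x_i}}(u/2)\preceq1.$$
Hence $\|r_b\|_s\preceq1$. The other assertions follow from Lemma 3(b) and (4). ∎

**Lemma 5** *W.h.p., both $|r_e|_2$ and the coefficient $|\alpha|$ belonging to $r_e$ equal $e^{L/2+o(L)}$.*

**Proof.** By (4) and Lemma 2(a),
$$|r_e|_2^2\le M\int r_e^2\,dF_s=M\int_Er_e\,dD\le e^{L/2+o(L)}|r_e|_2.$$
By Lemma 3(a), $|\alpha|\preceq|r_e|_2+1$. It remains to show that $|\alpha|\ge e^{L/2-o(L)}$.

*Step 1: a point mass at zero.* The reproducing property gives $|k_y|_2\asymp\sup_{p\in\mathcal P}|p(y)|/|p|_2$. By Lemma 2, this is at most $e^{L/2+o(L)}$ for all $y\in[0,1]$, and at least $e^{L/2-o(L)}$ for $y=0$. In this step $f=k_0$, and $\alpha$ and $B\le2|f|_2$ belong to $f$. We show that $B\preceq|\alpha|$, and in fact $|f|_2\preceq|\alpha|$.

Let $z_1=\ell^{\beta_1}$, with $\beta_1\ge26$ to be chosen, and let $a=z_1/m=\sinh^2(\tau/2)$. Suppose that $T\in\mathcal P$ and $T(-a)=f(-a)$. Then $x(T-f)/(x+a)$ belongs to $\mathcal P$ and vanishes at $0$, so it is orthogonal to $f$ in $L^2(F_s)$. Consequently
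$$\int\frac{xf^2}{x+a}\,dF_s\le\int\frac{xT^2}{x+a}\,dF_s\le\int T^2\,dF_s. \tag{20}$$
W.h.p. all sample points exceed $1/(m\ell)$, so the left side is $\gtrsim|f|_2^2/(m\ell z_1)$. With $j=\lceil1/\tau\rceil$, take $T$ to be a multiple of
$$T_0(x)=\cos\{(q-j)\theta_x\}\left\{\frac{\sin(j\theta_x/2)}{j\sin(\theta_x/2)}\right\}^2\in\mathcal P.$$
Then $T_0(-a)\gtrsim e^{q\tau}$. Also $|T_0|\lesssim\min(1,a/x)$ on $[0,1]$, so $\int T_0^2\,dF_s\lesssim a$ by (4). Thus (20) gives
$$|f|_2\lesssim\ell^{1/2}z_1|f(-a)|e^{-q\tau}.$$

We bound the right side by (7) on $[0,1]$, with $\theta_0=0$. Put $W_1=|\alpha|z_1^{-3/4}+Bz_1^{-5/4}$. Outside $E$, (19) gives $|f|\le\ell^AW_1\max(1,z_1/z)^{5/4}$. On $E$, Lemma 2(a) gives $|f|\le m^AW_1$. For $v\le1$, the Poisson kernel gives mass $O(v^{1/2})$ to $\{z\le vz_1\}$. So $E$ has mass $O(\ell^{-2})$, and $\log^+(z_1/z)$ has bounded mean. Hence $|f(-a)|e^{-q\tau}\lesssim\ell^AW_1$, and
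$$|f|_2\le\ell^A\big(|\alpha|z_1^{1/4}+|f|_2z_1^{-1/4}\big),$$
with $A$ not depending on $\beta_1$. Taking $\beta_1$ large gives $|f|_2\preceq|\alpha|$. Thus $|\alpha_j|\ge e^{L/2-o(L)}$ for $j=0$ or $j=1$. Fix such a $j$.

*Step 2: point masses near zero.* Let $\chi(y)$ be the coefficient $\alpha_j$ belonging to $\rho=\delta_y/m$. By the definition of $\alpha_j$, it agrees on $[0,1/2]$ with a polynomial $\chi_0\in\mathcal P$. We have $|\chi_0|\le m^A$ on $[0,1]$, because $|H_s|\le me^{L+o(L)}$. By Lemma 3(a), $\log|\chi_0|\le\Gamma$ on $[0,Z/m]$, for some $\Gamma=L/2+o(L)$.

Apply (7) to $\chi_0$ on $[L^{1/2}/m,1]$, at the point $0=x(i\tau')$. Here $\tau'^2\asymp L^{1/2}/m$, so $q\tau'=o(L)$. The set $\{x>Z/m\}$ has Poisson mass $o(1/\ell)$, and the Poisson density is $\asymp1/\tau'$ on $[0,\tau']$. Since $\log|\chi_0(0)|\ge L/2-o(L)$, the nonnegative function $\Gamma-\log|\chi_0(x(\theta))|$ has mean $o(L)$ on $[0,\tau']$.

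By Markov's inequality, there is a nonrandom $\Theta=e^{L/2-o(L)}$ such that $|\chi(x(\theta))|>\Theta$ on at least half of $[0,\tau']$. The corresponding subset of $E$ has Lebesgue measure $\gtrsim L^{1/2}/m$.

*Step 3: the unsampled clusters.* Steps 1 and 2 involve only the sampled $x_i$, on which we now condition. By linearity, the coefficient $\alpha_j$ of $r_e$ equals a constant plus $(m/M)\sum_{i\notin s}Y_i$, where the variables $Y_i=\chi(x_i)1\{x_i\in E\}$ are independent.

Let $\mathcal Q(Y)=\sup_v\Pr(v\le Y\le v+\Theta)$. The Kolmogorov-Rogozin inequality (Rogozin, 1961) states that, for independent variables,
$$\mathcal Q\Big(\sum Y_i\Big)\le A\Big[\sum\{1-\mathcal Q(Y_i)\}\Big]^{-1/2}.$$
Each $Y_i$ is zero with probability at least $1/2$, and exceeds $\Theta$ in modulus with probability $\gtrsim L^{1/2}/m$. Hence $1-\mathcal Q(Y_i)\gtrsim L^{1/2}/m$. There are $M-m\asymp m$ terms, so the bound is $O(L^{-1/4})$. Therefore $|\alpha_j|\gtrsim\Theta$ w.h.p. ∎

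### B.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Lemmas 3–5, w.h.p. $|\alpha|=m^{c/2+o(1)}$ and, for $z\ge Z$,
$$r=\alpha_0\Psi_0+\alpha_1\Psi_1+O\big(m^{c/2+o(1)}z^{-1}+\ell^Az^{-1/4}\big). \tag{21}$$
Since $|\Psi_j|\preceq z^{-3/4}$, we have $|r|<1$ wherever $z\ge m^{2c/3+\varepsilon}$. With (4), this proves the location statement and the upper bound in (a).

Now $\Psi_0(x)=\Psi_1(1-x)=(q+1)m^{-1}P_q^{(1,0)}(\cos\theta)$, where $\theta=\theta_x$. Darboux's formula (Szegő, 1975, Theorem 8.21.13) gives, uniformly for $z\ge Z$,
$$P_q^{(1,0)}(\cos\theta)=\frac{\cos\{(q+1)\theta-3\pi/4\}+O(1/(q\sin\theta))}{(\pi q)^{1/2}x^{3/4}(1-x)^{1/4}}.$$
The oscillations of $\Psi_0$ and $\Psi_1$ are thus a quarter of a period apart, and
$$\alpha_0\Psi_0+\alpha_1\Psi_1=G(x)\{\cos\psi(\theta)+O(z^{-1/2})\},$$
where
$$G(x)=\frac{q+1}{m(\pi q)^{1/2}}\{x(1-x)\}^{-1/4}\left(\frac{\alpha_0^2}x+\frac{\alpha_1^2}{1-x}\right)^{1/2}.$$
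Up to a constant, the phase $\psi$ differs from $(q+1)\theta$ by the arctangent of a multiple of $\tan(\theta/2)$. Hence $|\psi'-(q+1)|\le1/\sin\theta=o(q)$.

Suppose that $c\le3/2$. Fix $0<\varepsilon<2c/3$, put $u=m^{2c/3-\varepsilon}$, and consider the interval $\{u\le z\le2u\}$ at the end with the larger $|\alpha_j|$. There $G\gtrsim|\alpha|u^{-3/4}\to\infty$, and the error in (21) is $o(G)$. So
$$1+r=G\{\cos\psi+o(1)\}. \tag{22}$$
Apart from at most two end pieces, the set where $\cos\psi\le-1/2$ consists of intervals of length $\asymp(u/L)^{1/2}/m\gg\ell/m$. Their total length is $\gtrsim u/m$. By (4), they contain $\gtrsim u$ sample points, all with negative weights. This proves (a).

Suppose that $c>3/2$. On $[\varepsilon,1-\varepsilon]$ we have $G\ge m^{c/2-3/4-o(1)}$, so (22) holds throughout. Each of the sets $\{\cos\psi<-\varepsilon\}$ and $\{\cos\psi>\varepsilon\}$ has length $1/2-O(\varepsilon)+o(1)$ and, apart from end pieces, consists of intervals of length $\asymp1/q$. The weights are negative on the first and positive on the second. Apply (4) and let $\varepsilon\to0$. ∎

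**Proof of Theorem 3.** By Lemmas 4 and 5, w.h.p. $|r|_2^2=o(m)$ if $c<1$, and $|r|_2^2=m^{c+o(1)}$ if $c>1$. Since the $\pi_i$ and $V_i$ are bounded above and below, the statements about $\mathcal R(\omega^{\rm REG})$ follow. For any weights satisfying (2), the minimizing property of REG gives $\sum_s\pi_i(\omega_i-\pi_i^{-1})^2\ge|r|_2^2$. This completes (b).

The remainder in (a) is
$$\sum_{i\in s}\frac{r(x_i)\{\hat t_i-\mu(x_i)\}}{\pi_i}+\Big\{\sum_{i\in s}\omega_i^{\rm REG}\mu(x_i)-\sum_{i\in C}\mu(x_i)\Big\}.$$
The first term has conditional mean zero and conditional variance $O(|r|_2^2)=o_p(m)$. By (2), the second is unchanged when a member of $\mathcal P$ is subtracted from $\mu$. Jackson's theorem provides one with uniform error $O(1/q)$. Since $\sum_s|\omega_i^{\rm REG}|=O_p(m)$, the second term is $O_p(m/q)=o_p(m^{1/2})$. ∎
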